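\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\cF}{{\mathcal F}}

\title{The growth of the Graver complexity on subgraph-closed classes of bipartite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the possible growth rates of the Graver complexity of the incidence matrix on a subgraph-closed class of bipartite graphs, or of directed graphs, that does not consist of forests. In terms of the dimension $n$ of the kernel, the largest Graver complexity in the class is $\Theta(n^d)$ for an integer $d\ge0$, or $2^{\Theta(n)}$, or, up to a factor $2^{O(n)}$, one of $n^{n/4}$ and $n^{n/2}$. All these rates occur. Four explicit sequences of planar minors decide which of the four cases holds.
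\end{abstract}

\section{Introduction and the main result}

The Graver complexity of an integer matrix bounds the number of layers in the Markov moves needed for contingency tables (\cite{santos03}, \cite{hosten07}), and it controls the size of Graver bases in $n$-fold integer programming (\cite{loera08}). \citet{berstein09} proposed it as an invariant of graphs and digraphs, and showed that it is $\Omega(2^r)$ for $K_{3,r}$. \citet{kudo12} obtained the bound $\Omega((t-1)^r)$ for $K_{t,r}$ with $t\ge4$ fixed. \citet{finhold16} improved the constant for $t=3$ and treated other $r$-fold matrices. There are upper bounds for arbitrary matrices (\cite{onn22}), but little has been published on other graphs (cf.\ \cite[Section 4.2]{onn09}).

The proof in \cite{kudo12} uses two ways of adding a vertex to the graph. One increases the size of a relation among cycles additively, and the other multiplicatively. This suggests a question that does not seem to have been asked. Which structures in a graph are responsible for exponential growth, and which other growth rates are possible when edges may be missing, that is, when the table may have structural zeros? We answer it for every class of bipartite graphs closed under taking subgraphs.

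Our graphs may have parallel edges and loops. Let $A_G$ be the incidence matrix of an arbitrary orientation of $G$. Its Graver complexity $g(G)$ does not depend on the orientation. If $G$ is bipartite, $g(G)$ is also the Graver complexity of the usual $0/1$ incidence matrix. Let $\beta(G)=\dim\ker A_G$. This is the number of degrees of freedom of the table; for instance $\beta(K_{t,r})=(t-1)(r-1)$. For a class $\cF$ of graphs put
\[
g_\cF(n)=\max\{g(G)\mid G\in\cF,\ \beta(G)\le n\}.
\]
We need the following four sequences of graphs.
\begin{itemize}
\item The \emph{necklace} $N_k$, $k\ge3$, is a cycle of length $k$ with every edge doubled.
\item The \emph{crossed ladder} $X_k$ has vertices $p_i,q_i$, $0\le i\le k$, all four edges between $\{p_{i-1},q_{i-1}\}$ and $\{p_i,q_i\}$ for $1\le i\le k$, and the edges $p_0q_0$ and $p_kq_k$.
\item $T_k$ is a triangle with every edge replaced by $k$ parallel edges.
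\item $D_k$ is $K_{2,k}$ with every edge doubled.
\end{itemize}
A sequence \emph{occurs} in $\cF$ if each of its members is a minor of some graph in $\cF$.

\begin{Theorem}\label{thm:main}
Let $\cF$ be a class of graphs that is closed under taking subgraphs and contains a graph with a cycle. The following hold as $n\to\infty$, with constants depending on $\cF$.
\begin{enumerate}
\item[(i)] If $\{N_k\}$ occurs in $\cF$, then $\log g_\cF(n)=\frac12 n\log n+O(n)$.
\item[(ii)] If $\{X_k\}$ occurs but $\{N_k\}$ does not, then $\log g_\cF(n)=\frac14 n\log n+O(n)$.
\item[(iii)] If neither of these occurs, but $\{T_k\}$ or $\{D_k\}$ does, then $\log g_\cF(n)=\Theta(n)$.
\item[(iv)] If none of the four sequences occurs, then $g_\cF(n)=\Theta(n^d)$ for an integer $d\ge0$.
\end{enumerate}
Each case, and each value of $d$, is realized by a class of simple bipartite graphs.
\end{Theorem}

In particular, subexponential growth on such a class is polynomial. The subgraphs of $K_{t,r}$ with $t\ge3$ fixed fall under (iii). The exponent in (iv) is given by formula (\ref{eq:d}) below.

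Section \ref{sec:preliminaries} collects the definitions and the known results that we use. The theorem is proved in Section \ref{sec:proof}. Section \ref{sec:discussion} contains an example and some remaining questions.

\section{Preliminaries}\label{sec:preliminaries}

For integer vectors write $x\sqsubseteq y$ if $x_iy_i\ge0$ and $|x_i|\le|y_i|$ for all $i$. The \emph{Graver basis} ${\mathcal G}(A)$ consists of the $\sqsubseteq$-minimal nonzero vectors of $\ker_{\mathbb Z}(A)$. The kernel of the $h$-th Lawrence lifting $A^{(h)}$ consists of the tuples $(x^1,\dots,x^h)$ of vectors in $\ker A$ with sum zero. The \emph{Graver complexity} $g(A)$ is the largest number of nonzero blocks $x^i$ in an element of ${\mathcal G}(A^{(h)})$, over all $h$.

\begin{Prop}\label{prop:ss}\cite{santos03}\
$g(A)$ is the largest $1$-norm of a Graver basis element of the matrix whose columns are the elements of ${\mathcal G}(A)$.
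\end{Prop}

Let $Z(G)$ be the real kernel of $A_G$. Since $A_G$ is totally unimodular, its Graver basis consists of its \emph{circuits}, the signed incidence vectors of the cycles of $G$ (cf.\ \cite{sturmfels96}). A nonempty sequence of vectors is a \emph{minimal zero-sum sequence} if it has sum zero and no nonempty proper subsequence has. By Proposition \ref{prop:ss}, $g(G)$ is the largest length of a minimal zero-sum sequence of circuits; see \cite{kuhlmann26} for this point of view. A relation $\sum h_ix^i=0$ is \emph{primitive} if the $h_i$ are relatively prime positive integers and every linear relation on the $x^i$ is a multiple of it.

\begin{Prop}\label{prop:primitive}\cite{berstein09,kudo12}\
If $\sum h_ix^i=0$ is a primitive relation on circuits of $G$, then $g(G)\ge\sum h_i$.
\end{Prop}

In particular, if a circuit is written as a combination of linearly independent circuits, then $g(G)$ is at least the absolute value of each coefficient. We also use three results on matrices and vectors.

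\begin{Prop}\label{prop:det}\cite[Theorem 4.7]{sturmfels96}\
If all $n\times n$ minors of an $n\times N$ integer matrix of rank $n$ have absolute value at most $\Delta$, then its Graver basis elements have $1$-norm at most $2N(n+1)\Delta$.
\end{Prop}

\begin{Prop}\label{prop:av}\cite{alon97}, extending \cite{hastad94}.\
There are invertible $k\times k$ matrices with entries $0,1$ whose inverses have an entry of absolute value at least $k^{k/2}2^{-O(k)}$.
\end{Prop}

\begin{Prop}[Steinitz lemma]\label{prop:steinitz}\cite{grinberg80}\
A zero-sum sequence of vectors of norm at most $1$ in an $s$-dimensional normed space can be ordered so that all partial sums have norm at most $s$.
\end{Prop}

A connected loopless graph with at least two edges is \emph{$2$-connected} if any two of its edges lie on a common cycle. Thus two parallel edges form a $2$-connected graph. A $2$-connected block is called \emph{cyclic}. Let $L_\ell$ denote the ladder with $\ell$ rungs, that is, the $2\times\ell$ grid.

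\begin{Prop}\label{prop:ladder}\cite[Theorem 1]{huynh22}\
For every $\ell$ there is $\chi$ such that every graph without an $L_\ell$ minor has a vertex coloring with $\chi$ colors in which each $2$-connected subgraph has a color that appears on it exactly once.
\end{Prop}

Clearly $g(G)$ is the maximum of $g$ over the blocks of $G$, and subdividing edges changes neither $g$ nor $\beta$. A minor $H$ of $G$ arises from a subgraph $G'$ by contracting a forest. Restriction to the remaining edges is then an isomorphism $Z(G')\to Z(H)$, and every circuit of $H$ is the image of a circuit. Hence
\begin{equation}\label{eq:minor}
\beta(H)=\beta(G'),\qquad g(H)\le g(G')\le g(G).
\end{equation}

An edge $e$ of a $2$-connected graph $G$ is \emph{weak} if it is a cut edge of $G-v$ for some vertex $v$. A weak edge is not parallel to another edge. Nor is it a chord of a cycle, since one of the two arcs between its ends would avoid $v$. So the cycles of $G$ and $G/e$ correspond bijectively, and $G/e$ is $2$-connected with the same $\beta$ and $g$. A $2$-connected graph without weak edges is \emph{reduced}. A reduced graph with at least three vertices has no vertex of degree two.

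A \emph{cross} is a $4$-cycle whose edges form an edge cut with at least three vertices on each side. A \emph{handle} of a subgraph $K$ is a path that joins two distinct vertices of $K$ and has no other vertex and no edge in $K$. Handles of a cycle are \emph{in series} if they are internally disjoint and their ends bound edge-disjoint arcs of the cycle. A cycle with $k$ handles in series gives an $N_k$ minor.

The next example shows that case (ii) of Theorem \ref{thm:main} is not empty.

\begin{Example}\label{ex:crossed}\normalfont
No $X_k$ has an $N_7$ minor. Suppose otherwise, and list the $14$ edges of the minor in their order along $X_k$. The seventh edge $e$ joins two levels $\{p_{i-1},q_{i-1}\}$ and $\{p_i,q_i\}$. Each of these levels divides the edges of $N_7$ into two sets of size at least three, and a branch set incident with both sets meets the level. Such a division of $N_7$ is a division into two arcs at two nonadjacent vertices. Hence the edge $e'$ parallel to $e$ joins the same two levels, and each level has only one vertex in the two branch sets joined by $e$. So $e$ and $e'$ have the same ends in the simple graph $X_k$, a contradiction.
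\end{Example}

\section{Proof of the main theorem}\label{sec:proof}

Lemma \ref{lem:lower} gives the lower bounds in (i)--(iii), and Lemmas \ref{lem:ladder}--\ref{lem:upper} give the matching upper bounds. Lemmas \ref{lem:fans}--\ref{lem:sequence} treat the polynomial case. Throughout, $k\ge3$.

The first half of the following proof is a doubling recursion in the manner of \cite{berstein09} and \cite{kudo12}.

\begin{Lemma}\label{lem:lower}
Both $g(T_k)$ and $g(D_{k+1})$ are at least $2^{k-1}$. Both $g(N_k)$ and $g(X_k)$ are at least $k^{k/2}2^{-O(k)}$.
\end{Lemma}

\begin{proof}
We identify edges with unit vectors. Orient $T_k$ cyclically, with parallel classes $\{a_0,\dots,a_{k-1}\}$, $\{b_0,\dots,b_{k-1}\}$, $\{c_1,\dots,c_k\}$. The circuits $y^i=a_0+b_0+c_i$ satisfy
\[
y^{i+1}=2y^i-(a_i+b_0+c_i)-(a_0+b_i+c_i)+(a_i+b_i+c_{i+1}),\qquad 1\le i<k.
\]
Orient $D_{k+1}$ from one vertex of the two-element side to the other. Let $a_i,a_i'$ enter and $b_i,b_i'$ leave the $i$-th middle vertex, $0\le i\le k$, and put $s_i=a_i+b_i$. For $1\le i<k$ the circuits $y^i=s_i-s_0$ satisfy
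\[
y^{i+1}=2y^i+(a_{i+1}+b'_{i+1}-s_i)+(a'_{i+1}+b_{i+1}-s_i)-(a'_{i+1}+b'_{i+1}-s_0).
\]
In both graphs, the three circuits in parentheses are linearly independent on edges that appear neither in $y^1$ nor in an earlier step. So $y^k$ is a combination of linearly independent circuits in which $y^1$ has coefficient $2^{k-1}$, and Proposition \ref{prop:primitive} applies.

Next we claim that $N_k$ and $X_k$ have circuits
\[
x(\varepsilon)=z^0+\varepsilon_1z^1+\dots+\varepsilon_kz^k,\qquad \varepsilon\in\{0,1\}^k,
\]
with $z^0,\dots,z^k$ linearly independent. In $N_k$, let $\varepsilon_i$ select one edge of the $i$-th pair. In $X_k$, put $\varepsilon_0=0$. Go from level $0$ to level $k$, through $p_i$ if $\varepsilon_i=0$ and through $q_i$ otherwise, and return through the remaining vertices. The values of this circuit on $p_{i-1}p_i$ and $q_{i-1}q_i$ are $\pm(1-\varepsilon_{i-1}-\varepsilon_i)$. Its values on $p_{i-1}q_i$ and $q_{i-1}p_i$ are $\pm(\varepsilon_i-\varepsilon_{i-1})$, and its value on $p_kq_k$ is $1-2\varepsilon_k$. So $x$ extends to an injective affine map on ${\mathbb R}^k$ whose value on $p_0q_0$ is a nonzero constant. This proves the claim.

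Let $w^1,\dots,w^k$ be the columns of a matrix from Proposition \ref{prop:av}. Some unit vector equals $\sum\lambda_iw^i$ with $\max|\lambda_i|\ge k^{k/2}2^{-O(k)}$. Its circuit is
\[
\sum\lambda_i\,x(w^i)+\Bigl(1-\sum\lambda_i\Bigr)x(0).
\]
As $x(0),x(w^1),\dots,x(w^k)$ are linearly independent, Proposition \ref{prop:primitive} applies again.
\end{proof}

The upper bounds rest on the next lemma, which allows us to use Proposition \ref{prop:ladder}.

\begin{Lemma}\label{lem:ladder}
For every $k$ there is $\ell$ with the following property. If a reduced graph $G$ has an $L_\ell$ minor but no $N_k$ minor, then $G$ has a cross and an $X_k$ minor.
\end{Lemma}

\begin{proof}
Since $L_\ell$ has maximum degree three, $G$ contains a subdivision $L$ of it, with rails $P,Q$ and rungs $R_1,\dots,R_\ell$ from left to right. Let $C$ be the cycle $P\cup Q\cup R_1\cup R_\ell$. Give the vertices of $R_i$ the \emph{position} $i$, and the rail vertices strictly between $R_i$ and $R_{i+1}$ the position $i+\frac12$.

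The ends of a handle of $L$ differ in position by at most $2k$. Otherwise $2k$ consecutive rungs lie strictly between them. The parts of $L$ to the left and to the right of these rungs are connected, and the handle joins them. So the segment of $P$ spanned by these rungs extends to a cycle that avoids the rest of these rungs and the corresponding segment of $Q$. Consecutive pairs of the rungs, joined along $Q$, give $k$ handles in series.

The ends of a handle $J$ of $C$ differ in position by at most $c=5k^2$. Indeed, $J$ is a concatenation of handles of $L$ and subpaths of rungs. Let its ends have positions $\alpha<\alpha'$, and let $y\in\frac12+{\mathbb Z}$ satisfy $\alpha+2k<y<\alpha'-2k$. Some handle of $L$ in $J$ passes from a position below $y$ to one above $y$. It contains no end of $J$, so it joins interior vertices of two rungs with positions in $(y-2k,y+2k)$. Extended along these rungs to $P$, it becomes a handle of $C$. If $\alpha'-\alpha>c$, then $k$ values of $y$ spaced $4k$ apart give $k$ handles in series.

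A \emph{bridge} is a chord of $C$, or a component of $G-V(C)$ together with its edges to $C$. Its vertices on $C$ are its \emph{attachments}. Each bridge has at least two attachments, and their positions differ by at most $c$.

A \emph{window} is an interval $I=[i-2c,\,i+1+2c]\subset(1,\ell)$ with $i\in{\mathbb Z}$. Let $G_I$ consist of the two rail segments with positions in $I$ and the bridges attached only to these segments. Call $I$ \emph{flexible} if $G_I$ contains two disjoint paths from the left ends of the segments to their right ends, together with a handle of one path that avoids the other. Rerouting $C$ through $k$ disjoint flexible windows would give a cycle with $k$ handles in series. Choose $\ell$ so that there are $2k-1$ disjoint windows. At least $k$ of them are not flexible.

Let $I$ be a window that is not flexible. No bridge of $G_I$ has two attachments on the same rail, so each has exactly one on each rail. Order the rails from left to right. Two bridges \emph{interlace} if their attachments are in strictly opposite orders on the two rails. We claim that a bridge of $G_I$ interlaces at most one other, and that interlacing bridges of $G_I$ are single edges.

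Suppose that $B$ interlaces $B_1$ and $B_2$. If on $P$ the attachment of $B$ lies between the other two, then all three bridges interlace pairwise. After renaming the bridges and possibly exchanging the rails, we may therefore assume that $B$ is attached at $p\in P$ and $q\in Q$, and that $B_1,B_2$ are attached to the right of $p$ and to the left of $q$. Take the path that follows $P$ to $p$, passes through $B$, and follows $Q$ from $q$. Disjoint from it there are two different paths from the left end of the segment of $Q$ to the right end of the segment of $P$, one through $B_1$ and one through $B_2$. The second contains a handle of the first, so $I$ is flexible, a contradiction. The same argument shows that a bridge which interlaces another contains only one path between its attachments. By $2$-connectivity it equals this path, and since $G$ is reduced it is an edge. This proves the claim.

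Call a bridge \emph{central} if it has an attachment of position at most $i+1$ and one of position at least $i$. Its attachments then have positions in $[i-c,i+1+c]$. The bridges containing $R_i$ and $R_{i+1}$ are central. Suppose that no two central bridges interlace. Let $e$ be an edge of $P$ between $R_i$ and $R_{i+1}$. Among the central bridges attached to $P$ on the left of $e$, let $v$ be the rightmost attachment on $Q$. Then $v$ has position in $[i,i+1]$, and no bridge joins the two components of $C-e-v$. So $e$ is weak, a contradiction.

Hence there are central bridges which are edges $pq'$ and $p'q$, with $p<p'$ on $P$ and $q<q'$ on $Q$. Any other bridge of $G_I$ interlaces neither of them. It is therefore attached weakly to the left of $p$ and $q$, or weakly to the right of $p'$ and $q'$. A bridge outside $G_I$ has all its attachments at positions below $i-c$, or all above $i+1+c$. As $G$ has no vertex of degree two, $pp'$ and $qq'$ are edges of the rails, and $\{pp',qq',pq',p'q\}$ is a cross.

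We obtain $k$ crosses in disjoint windows. Their union with $C$ contracts to $X_k$.
\end{proof}

\begin{Lemma}\label{lem:blocks}
Let $G$ be a $2$-connected graph without an $N_k$ minor.
\begin{enumerate}
\item[(a)] For each vertex $v$, a path in $G-v$ has edges in fewer than $k$ cyclic blocks of $G-v$.
\item[(b)] If $G$ has no $L_\ell$ minor, then some set of edges contains at least one and at most $\sigma$ edges of every cycle, where $\sigma$ depends only on $k$ and $\ell$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Otherwise $k$ cyclic blocks lie on a path between two leaves of the block tree of $G-v$. Each of the two leaf blocks has a vertex that is adjacent to $v$ and is not a cut vertex. So some cycle through $v$ meets each of the $k$ blocks in a path with at least one edge. In each block this path has a handle, and these handles are in series.

(b) Take a coloring from Proposition \ref{prop:ladder}. We show by induction on $s$ that every $2$-connected subgraph $B$ with at most $s$ colors has an edge set $F_B$ that meets all cycles of $B$ and contains at most $(2k)^s$ edges of any path or cycle of $B$. This is vacuous for $s=1$. Let $v$ have a color that appears once on $B$. Let $F_B$ consist of the edges of $B$ at $v$ and the sets $F_{B'}$ for the cyclic blocks $B'$ of $B-v$. A path or cycle of $B$ consists of at most two edges at $v$ and at most two paths in $B-v$, and a path meets a block in a subpath. By (a), it has at most $2+2(k-1)(2k)^{s-1}\le(2k)^s$ edges in $F_B$.
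\end{proof}

\begin{Lemma}\label{lem:upper}
Let $n=\beta(G)\ge1$. Then $g(G)\le2^{O(n)}n^{n/2}$. If $G$ has no $N_k$ minor, then $g(G)\le2^{O(n)}n^{n/4}$. If $G$ has neither an $N_k$ minor nor an $X_k$ minor, then $g(G)\le2^{O(n)}$. The constants depend only on $k$.
\end{Lemma}

\begin{proof}
We may assume that $G$ is reduced. Suppose that an isomorphism $\phi:Z(G)\to{\mathbb R}^n$ maps every circuit to an integer vector whose first $j$ entries are $0,\pm1$ and whose other entries have $1$-norm at most $s$. Dividing the first $j$ coordinates by $\sqrt n$ and applying Hadamard's inequality, we see that any $n$ of these vectors have determinant at most $n^{j/2}(1+s^2)^{n/2}$ in absolute value. There are at most $3^n$ circuits, since a circuit is determined by its values outside a spanning tree. Propositions \ref{prop:ss} and \ref{prop:det} give
\begin{equation}\label{eq:hadamard}
g(G)\le 2(n+1)\,3^n(1+s^2)^{n/2}\,n^{j/2}.
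\end{equation}

For the first bound, let $\phi$ be the restriction to the complement of a spanning tree, with $j=n$. For the third bound, note that $G$ has no $L_\ell$ minor by Lemma \ref{lem:ladder}. The set in Lemma \ref{lem:blocks}(b) contains the complement of a spanning tree. Restriction to this complement allows $j=0$ and $s=\sigma$.

For the second bound we construct a contraction $G'$ of $G$ and a set $M$ of \emph{marked} edges of $G'$, divided into pairs of parallel edges. Start with $G'=G$ and $M=\emptyset$. If $G'$ has a weak edge, contract it. Otherwise, if $G'$ has a cross, contract two opposite edges of the cross and mark the other two, which have become parallel. Weak edges and edges of crosses are not parallel to other edges. Hence they are unmarked, no loop is created, and restriction identifies $Z(G)$ with $Z(G')$.

The spanning subgraph $G'-M$ remains $2$-connected. For the first operation this holds because the edge is also weak in $G'-M$. For the second, each side of the cross has a third vertex and so contains an edge of $G'-M$. Every such edge lies on an unmarked path within its side that joins the two vertices of the cross on that side. The operation glues the two sides along these pairs of vertices, and the result is $2$-connected.

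The process ends with a reduced graph $G^*$ without a cross. By Lemma \ref{lem:ladder} it has no $L_\ell$ minor. Let $\{e_i,e_i'\}$, $1\le i\le j$, be the marked pairs. Since $G^*-M$ is connected, $\beta(G^*-M)=n-2j$, and so $j\le n/2$. By Lemma \ref{lem:blocks}(b), there is a complement $F$ of a spanning tree in $G^*-M$ that contains at most $\sigma$ edges of any cycle of $G^*$. Let $\delta_i(x)$ be the net flow of $x$ through $e_i$ and $e_i'$ from one side of the $i$-th cross to the other. Put
\[
\phi(x)=\bigl(x(e_1),\dots,x(e_j),\ \delta_1(x),\dots,\delta_j(x),\ x|_F\bigr)\in{\mathbb R}^n.
\]
This determines $x$ on $M\cup F$, so $\phi$ is an isomorphism.

Let $x$ be a circuit of $G$ with support $C$. At each stage, let $C'$ consist of the edges of $C$ that remain in $G'$, omitting the marked pairs contained in $C$. Then $C'$ is a cycle of $G'$ or is empty. This is preserved when a weak edge is contracted. When a cross is treated, there are four possibilities.
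\begin{itemize}
\item $C'$ has no edge in the cross. It is unchanged.
\item $C'$ has two opposite edges in it. It becomes the union of a path from each side.
\item $C'$ has two adjacent edges in it. It becomes a path from one side, closed by a marked edge.
\item $C'$ is the cross. It becomes empty.
\end{itemize}
The total flow across a cut is zero, so $\delta_i(x)=0$ in the first two cases. The fourth case occurs at most once. The third occurs fewer than $k$ times, because each occurrence leaves a marked edge on the final cycle $C'$, and the partners of these edges are handles in series. Also $|C\cap F|=|C'\cap F|\le\sigma$ at the end. Thus (\ref{eq:hadamard}) holds with $j\le n/2$ and $s=\sigma+2k$.
\end{proof}

We turn to graphs that exclude all four minors. Let $S$ be a set of vertices of $G$. A component $R$ of $G-S$ is a \emph{fan} if it is a path and there are distinct $u,v,a\in S$ such that the edges leaving $R$ are the following: one edge from its first vertex to $u$, one edge from its last vertex to $v$, and at least one edge from each of its vertices to $a$. The edges to $a$ are the \emph{spokes}, and the path from $u$ through $R$ to $v$ is the \emph{rim}.

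\begin{Lemma}\label{lem:fans}
Let $G$ be a reduced graph with none of $N_k,X_k,T_k,D_k$ as a minor. There is a set $S$ of vertices such that every component of $G-S$ is a fan, and such that $|S|$ and the number of fans are bounded in terms of $k$.
\end{Lemma}

\begin{proof}
First let $S$ be arbitrary. Let $Y_1,\dots,Y_m$, $m\ge2$, be disjoint, pairwise nonadjacent, connected vertex sets in $G-S$. Let $K$ be a connected or empty vertex set in $G-S$ that is disjoint from them. Assume that all neighbors of each $Y_i$ lie in $S\cup K$, with at most one in $K$. We claim that $m\le3k(|S|+1)^3$.

Each $Y_i$ has at least two neighbors. If it has exactly two, then it sends at least two edges to each, because a single edge would be weak. Now contract $K$ and each $Y_i$ to a vertex. Fewer than $k$ of the $Y_i$ have a given pair as their set of neighbors, since there is no $D_k$ minor. Fewer than $3k$ are adjacent to three given vertices, since $K_{3,3k}$ has a $T_k$ minor. The claim follows.

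Apply the claim to the components of $G-S$, with $K=\emptyset$. Then apply it in each component with more than one block, taking as $Y_i$ the leaf blocks without their cut vertices and as $K$ the rest of the component. We find that the block forest of $G-S$ has boundedly many components and leaves. By Lemma \ref{lem:blocks}(a) and induction on $|S|$, a path in $G-S$ has edges in at most $k^{|S|}$ cyclic blocks of $G-S$. Hence the number of cyclic blocks of $G-S$ is also bounded in terms of $k$ and $|S|$.

By Lemma \ref{lem:ladder}, $G$ has a coloring as in Proposition \ref{prop:ladder}. Start with $S=\emptyset$. In each round, add to $S$ one vertex from each cyclic block of $G-S$, with a color that is unique in that block. The largest number of colors on a cyclic block decreases in each round. After at most $\chi$ rounds we have a set $S_0$ of bounded size such that $G-S_0$ is a forest with boundedly many components and leaves.

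The set $S_1$ of vertices whose degree in this forest is not two has bounded size, and $G-S_0-S_1$ consists of boundedly many paths. Each vertex of these paths has a neighbor in $S_0$, as $G$ is reduced. Call an edge of these paths \emph{mixed} if its ends together have at least two neighbors in $S_0$. Suppose that one path had $2k$ disjoint edges, each adjacent to the same two vertices of $S_0$. Cutting it into $k$ subpaths, each containing two of these edges, would give a $D_k$ minor. So the number of mixed edges is bounded.

Let $S$ consist of $S_0$, $S_1$, the ends of the paths and the ends of the mixed edges. On each remaining subpath all vertices have the same unique neighbor in $S_0$. So each remaining subpath is a fan.
\end{proof}

A \emph{template} is a loopless graph $H$ with a nonempty set $\Lambda$ of \emph{thick} edges, such that any two thick edges lie on a common cycle but no three do. Let $H[m]$ be obtained by replacing each thick edge by $m$ parallel copies. Let $U\subseteq Z(H)$ be the span of the circuits with two thick edges, and put
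\[
W=U\cap Z(H-\Lambda),\qquad \rho(H)=\dim W.
\]

\begin{Lemma}\label{lem:polylower}
For every template $H$ we have $g(H[m])=\Omega(m^{\rho(H)+1})$.
\end{Lemma}

\begin{proof}
Put $\rho=\rho(H)$. Define a digraph $\Gamma$ whose vertices are the signed unit vectors of ${\mathbb R}^\Lambda$. A circuit $x$ with two thick edges can be written as $x|_\Lambda=v-u$ in two ways, and each way gives an arc $u\to v$ with label $x$. Add a loop with label $0$ at each vertex. With an arc $u\to v$ labeled $x$, the digraph contains the arcs $v\to u$ and $-u\to-v$ labeled $-x$. The sum of the labels along a closed walk lies in $W$; call it the \emph{value} of the walk.

These values span $W$. Indeed, $W$ is spanned by the sums $x^1+\dots+x^s$ of circuits with two thick edges that vanish on $\Lambda$. Take both arcs of every $x^i$. Then each vertex has equal indegree and outdegree, so the arcs split into closed walks of total value $2\sum x^i$.

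Fix a vertex $u_0$. Since any two thick edges lie on a common cycle, for each vertex $v$ one of $\pm v$ can be reached from $u_0$. By going there and returning along the reversed arcs, we obtain every value, up to sign, from a closed walk at $u_0$. Choose closed walks $\omega_1,\dots,\omega_\rho$ at $u_0$ whose values $w^1,\dots,w^\rho$ form a basis of $W$.

Let $m\ge2$, and let $m_i$ be the least power of the $i$-th prime that is at least $m$. Consider the following $\rho+1$ closed walks. For $1\le i\le\rho$, walk $i$ repeats $\omega_i$ exactly $m_i$ times. Walk $0$ traverses each $\omega_i$ once backwards and then the loop $m$ times. Their total length is $O(m)$.

Assign to every visit of a walk to a vertex its own copy of the corresponding thick edge, counting the start and the end of a walk as one visit. Each step then lifts to a circuit of $H[m']$, where $m'=O(m)$; a loop lifts to a cycle of length two. Each assigned copy lies in exactly two of these circuits, which are consecutive on one walk and use it with opposite signs. So a linear relation on these circuits has a constant coefficient $h_i$ on walk $i$, and the remaining condition is
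\[
\sum_{i=1}^{\rho}(m_ih_i-h_0)\,w^i=0.
\]
As the $m_i$ are pairwise coprime, $h_0=m_1\cdots m_\rho$ and $h_i=h_0/m_i$ define a primitive relation. At least $m$ circuits have the coefficient $h_0$. By Proposition \ref{prop:primitive}, $g(H[m'])\ge m^{\rho+1}$.
\end{proof}

In the next proof we first split a zero-sum sequence into groups and then apply the Steinitz lemma to the sums of the groups. This two-level scheme is taken from \citet{eisenbrand18}.

\begin{Lemma}\label{lem:polyupper}
Let $H$ be a template, let $F$ be a nonempty set of edges of a graph $G$, and let $\psi:Z(G)\to Z(H)$ be linear. Suppose that
\begin{enumerate}
\item[(a)] every cycle of $G$ has at most two edges in $F$;
\item[(b)] $\psi$ maps every circuit to a vector with entries $0,\pm1,\pm2$, and maps the circuits with two edges in $F$ into $U$;
\item[(c)] $\psi$ maps $Z(G-F)$ injectively into $Z(H-\Lambda)$.
\end{enumerate}
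Then $g(G)=O(|F|^{\rho(H)+1})$, with a constant depending only on $H$.
\end{Lemma}

\begin{proof}
Divide a minimal zero-sum sequence of circuits into groups, each minimal subject to its sum vanishing on $F$. We claim that a group has at most $2|F|+1$ members, of which at most two have fewer than two edges in $F$.

A member that vanishes on $F$ is a whole group. In any other group, start with some member, choosing one with a single edge in $F$ if possible. Write its restriction to $F$ as $u_0+u$, where $u$ is a signed unit vector and $u_0$ is zero or a signed unit vector. As long as the partial sum $u_0+u$ on $F$ is nonzero, some unused member cancels $u$, and we add it. If it has two edges in $F$, the new partial sum again has the form $u_0+u'$. If it has one, then $u_0=0$ and the new partial sum is zero. By minimality the partial sums are distinct, and the first zero partial sum exhausts the group. This proves the claim.

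By (c), the images under $\psi$ of the sums of the groups form a minimal zero-sum sequence in $Z(H-\Lambda)$. By (b), they are integer vectors of length $O(|F|)$ at distance $O(1)$ from $U$. Since $Z(H-\Lambda)/W\to Z(H)/U$ is injective, they are at distance $O(1)$ from $W$. Let $\pi$ be the orthogonal projection onto $W$, and apply Proposition \ref{prop:steinitz} with the norm
\[
\|z\|=\max\bigl\{\|\pi z\|_2/|F|,\ \|z-\pi z\|_2\bigr\}.
\]
In a suitable order, the partial sums are distinct integer vectors of norm $O(1)$. There are $O(|F|^{\rho(H)})$ such vectors, and this bounds the number of groups.
\end{proof}

For $G=H[m]$ we may let $F$ consist of all copies of thick edges, and let $\psi$ add the values on the copies of each. With Lemma \ref{lem:polylower} this gives
\begin{equation}\label{eq:template}
g(H[m])=\Theta(m^{\rho(H)+1}).
\end{equation}

\begin{Lemma}\label{lem:sequence}
Let $\cF$ be a minor-closed class containing none of $N_k,X_k,T_k,D_k$. Let $G_1,G_2,\dots$ be reduced graphs in $\cF$ with $\beta(G_i)\to\infty$. Then there is a template $H$ such that $H[m]\in\cF$ for all $m$, and $g(G_i)=O(\beta(G_i)^{\rho(H)+1})$ along a subsequence.
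\end{Lemma}

\begin{proof}
We pass to subsequences several times. By Lemma \ref{lem:fans}, we may assume that all $G_i$ have the same set $S$ and the same number of fans, and that corresponding fans have the same vertices $u,v,a$. We may assume that the number of vertices of each fan is constant or tends to infinity. Move the vertices of the fans of the first kind into $S$. Finally, we may assume that the number of edges between any two vertices of $S$ is constant or tends to infinity. In the second case these edges form a \emph{bundle}. Let $F_i$ consist of the spokes and the edges of the bundles. It is nonempty since $\beta(G_i)\to\infty$. Counting rim edges shows that $|F_i|\le\beta(G_i)+|S|$.

Define $H$ on the vertex set $S$ as follows. Keep the edges within $S$ that are not in bundles. Replace each bundle by a thick edge. Replace each fan by a new triangle $uva$ in which $ua$ and $va$ are thick. Contracting all edges of each rim except a middle one turns $G_i$ into $H$ with each thick edge replaced by a set of parallel edges, and the sizes of these sets tend to infinity. Hence $H[m]\in\cF$ for all $m$. As $T_k\notin\cF$, no cycle of $H$ has three thick edges.

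Call a cycle of $G_i$ \emph{local} if it lies within one bundle, or within one fan together with its vertex $a$. A local cycle has two edges in $F_i$. A nonlocal cycle $C$ can pass through a fan only from $u$ to $v$, from $u$ to $a$, or from $v$ to $a$, and in each way at most once. Replace each such passage by the corresponding edge of the triangle, and each edge of a bundle by its thick edge. We obtain a cycle $\bar C$ of $H$ with $|C\cap F_i|$ thick edges. This proves (a) of Lemma \ref{lem:polyupper}.

Since $G_i$ is $2$-connected, this construction also gives, for any two of the bundles and fans, a cycle of $H$ through a thick edge of each. The two thick edges of a fan lie on its triangle. Lying on a common cycle is transitive for distinct edges, so $H$ is a template.

Let $\psi$ be the restriction to the above contraction of $G_i$, followed by summation over each of the sets of parallel edges, oriented alike. It maps circuits to vectors with entries $0,\pm1,\pm2$. A local circuit is mapped to zero or to a multiple of the circuit of a fan triangle. A passage through a fan is mapped to a unit flow in its triangle with the same ends. So the image of a circuit on a nonlocal cycle $C$ differs from a circuit on $\bar C$ by multiples of circuits of fan triangles. These lie in $U$, which proves (b). Condition (c) holds because $G_i-F_i$ is a subdivision of $H-\Lambda$. Now Lemma \ref{lem:polyupper} gives the bound.
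\end{proof}

It remains to combine the lemmas.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By (\ref{eq:minor}), adding all minors of members of $\cF$ does not change $g_\cF$. So we may assume that $\cF$ is minor-closed. In each of the four sequences every graph is a minor of the next. Hence, for some $k$, each sequence that does not occur has its $k$-th member outside $\cF$. Since
\[
\beta(N_k)=k+1,\quad\beta(X_k)=2k+1,\quad\beta(T_k)=3k-2,\quad\beta(D_k)=3k-1,
\]
statements (i)--(iii) follow from Lemmas \ref{lem:lower} and \ref{lem:upper}.

In case (iv) put
\begin{equation}\label{eq:d}
d=\sup\bigl(\{0\}\cup\{\rho(H)+1\mid H\text{ is a template with }H[m]\in\cF\text{ for all }m\}\bigr).
\end{equation}
Since $\beta(H[m])=O(m)$, Lemma \ref{lem:polylower} gives $g_\cF(n)=\Omega(n^{\rho(H)+1})$ for each such template. Also $g_\cF(n)\ge2$ for $n\ge1$. A graph with $g>2$ may be replaced by a reduced minor with the same $g$ and no larger $\beta$. Moreover $g(G_i)\to\infty$ implies $\beta(G_i)\to\infty$ by Lemma \ref{lem:upper}.

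If $d$ were infinite, there would be reduced graphs $G_i\in\cF$ with $g(G_i)>(\beta(G_i)+2)^i$, contrary to Lemma \ref{lem:sequence}. So $d$ is finite and $g_\cF(n)=\Omega(n^d)$. If $g_\cF(n)/n^d$ were unbounded, there would be reduced graphs $G_i\in\cF$ with $g(G_i)/\beta(G_i)^d\to\infty$. This again contradicts Lemma \ref{lem:sequence}, and (iv) is proved.

Finally we realize all cases. The subgraphs of necklaces give (i). The subgraphs of crossed ladders give (ii), by Example \ref{ex:crossed}. For fixed $t\ge3$, the graph $K_{t,3k}$ has a $T_k$ minor. But $K_{t,r}$ has at most $t/2$ disjoint cycles, whereas $N_k$ and $X_k$ have at least $\lfloor k/2\rfloor$. So the subgraphs of the graphs $K_{t,r}$ give (iii).

The subgraphs of one cycle give $d=0$. For $d=1$, let $H$ be a single thick edge. For $d\ge2$, let $H$ be a cycle of length $d+1$ with two thick edges and the other $d-1$ edges doubled. Then $W$ is spanned by the $d-1$ cycles of length two. In both cases $\rho(H)=d-1$. A subgraph of $H[m]$ with $\beta\le n$ is isomorphic to a subgraph of $H[n+1]$. By (\ref{eq:template}), the subgraphs of the graphs $H[m]$ form a class with growth $\Theta(n^d)$.

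In each of these classes, subdividing every edge once and taking subgraphs gives a class of simple bipartite graphs with the same function $g_\cF$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem \ref{thm:main} shows a structural difference between the graphs of \cite{berstein09} and those of \cite{kudo12}. The graphs $K_{3,r}$ contain all $T_k$ as minors but not $D_2$, because a minor of $K_{3,r}$ has at most three vertices of degree greater than three. The graph $K_{4,r}$ also has a $D_{r-2}$ minor. No $D_k$ has a $T_3$ minor, because a minor of $D_k$ has at most two vertices of degree greater than four. So the step from $t=3$ to $t=4$ brings in a second, independent cause of exponential growth.

The proof also determines the order of $g$ for particular sequences of graphs.

\begin{Example}\normalfont
Consider the wheel with $r$ spokes. Let $S$ consist of the hub $a$ and two adjacent rim vertices $u,v$. The rest is a single fan, and the proof of Lemma \ref{lem:sequence} applies without passing to a subsequence. The template is the triangle $uva$ with all sides doubled, and with one thick edge on each of $ua$ and $va$. Two cycles contain both thick edges, and they differ only in the edge between $u$ and $v$. So $\rho(H)=1$, and the wheel has Graver complexity $\Theta(r^2)$. Adding a second hub creates a $D_{\lfloor r/2\rfloor}$ minor, and the Graver complexity becomes at least $2^{\lfloor r/2\rfloor-2}$.
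\end{Example}

Our argument does not determine the base of the exponential in case (iii), and it does not improve the numerical bounds of \cite{kudo12} and \cite{finhold16} for fixed $t$. It also does not cover the $0/1$ incidence matrices of nonbipartite graphs, which are not totally unimodular.

The necklace $N_k$ is the planar dual of $K_{2,k}$, and fans and ladders with crossed rungs also appear in the description by \citet{ding17} of graphs without a large $K_{2,k}$ minor. This suggests asking whether the same four sequences govern the Graver complexity of all totally unimodular matrices. We leave this question open.

\end{document}
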